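\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}

\title{Nearly linear-time density estimation and high-dimensional moment recovery for Gaussian location mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
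Do and Dao recently proved that a mixture of \(k\) identity-covariance Gaussians in \(\R^d\) can be learned to total variation error \(\eps\) at polynomial cost, whatever its means and weights. Their exponent exceeds \(10^{11}\). We give a learner that uses \(\tO((dk^2+k^{14})/\eps^2)\) samples and \(\tO((d^2k^4+k^{31})/\eps^2)\) real-number operations. These powers of \(d\) and \(1/\eps\) are already necessary for one Gaussian. The size of the returned sampler and its cost per draw are nearly linear in \(d\), polynomial in \(k\) and polylogarithmic in \(1/\eps\). The learner builds low-rank approximations on all intervals of coordinates and joins them by an identity that squares their errors. We also show that recovery from moments through degree \(N\), under a tail budget of scale \(s\ge1\), has error \(\exp(-\Theta(N/s^2))\) once the dimension exceeds a constant multiple of \(N/s\). The base \(\sqrt{s/(s+2)}\) known in sublinear dimension therefore fails in proportional dimension for large \(s\).
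\end{abstract}

\section{Introduction}

How much more does it cost to learn \(k\) Gaussians than to learn one? Estimating \(N(\mu,I_d)\) within total variation \(\eps\) takes order \(d/\eps^2\) observations, and reading them takes order \(d^2/\eps^2\) operations. For \(F=\sum_{i\le k}w_iN(\mu_i,I_d)\) without conditions on the means or weights, the first bound polynomial in \(d\), \(k\) and \(1/\eps\) is due to Do and Dao \cite[Theorem 9.1]{DD26}. Its exponent is above \(10^{11}\), and they name its reduction as their main open problem. We show that, up to logarithms, the extra cost of a mixture is a polynomial in \(k\) alone.

\subsection{Main results}

\textbf{Computation.} \emph{Theorem A} (Theorem~\ref{thm:main}). With probability \(1-\delta\), an improper learner returns a sampler within total variation \(\eps\) of \(F\). On the real-number machine of \cite{DD26} it has the following costs on every run, up to powers of \(\log(dk/(\eps\delta))\).
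\[
\begin{array}{lll}
\hline
\text{Resource}&\text{Theorem A}&\text{Order for one Gaussian}\\ \hline
\text{samples}&(dk^2+k^{14})/\eps^2&d/\eps^2\\
\text{training operations}&(d^2k^4+k^{31})/\eps^2&d^2/\eps^2\\
\text{reals stored in the sampler}&dk^2+k^8&d\\
\text{operations per draw}&dk^8+k^{24}&d\\ \hline
\end{array}
\]
Training time is thus linear in the size of the necessary input, up to a polynomial in \(k\) and logarithms. The cost of a draw, which is polynomial in \(1/\eps\) in \cite{DD26}, becomes polylogarithmic.

\textbf{Information.} Let \(E_{N,d}(s,B)\) be the minimax total variation error of recovering \(\nu*N(0,I_d)\) from the moments of \(\nu\) through degree \(N\), given that \(\int e^{|u|^2/(2s)}d\nu\le B\). Its exponential base is \(q=\sqrt{s/(s+2)}\) when \(d=o(N)\) \cite[Theorem 4.5]{DD26}. In proportional dimension that paper leaves the base between \(q=e^{-\Theta(1/s)}\) and an upper bound of the form \(e^{-\Theta(1/s^2)}\), for large \(s\).

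\emph{Theorem B} (Theorem~\ref{thm:moments}). For \(s\ge1\) and \(d\ge2^{16}N/s\), the base is \(e^{-\Theta(1/s^2)}\).

\subsection{Comparison with the cover and taper}

The learner of \cite{DD26} expands the mixture around Gaussian anchors. It needs Hermite degree \(A=C\log(dk/\eps)\) with a large constant \(C\), and its estimates have variance exponential in \(A\). We instead use test functions bounded by a polynomial in \(k\), relative to a reference density that is itself learned.

After a projection and a folding of the coordinates, each observation yields two conditionally independent views of a product law on a cube. For every interval of coordinates we seek an operator of rank \(k\) that nearly fixes the component laws. The two views let us cut any such operator down to rank \(k\), and a change of reference density restores its norm. These steps amplify the error, so extending an interval one coordinate at a time would give an exponential bound.

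We combine all the ways of splitting an interval, with signs that cancel the first-order errors (Lemma~\ref{lem:identity}). The inherited error is then quadratic, and amplification does not accumulate. The same identity gives the rate \(\eps^{-2}\): Gram matrices known to accuracy \(\eps\) determine subspaces to accuracy \(\sqrt\eps\), and a last use of the identity squares this. Finally, all ratios of reference densities that the algorithm meets are polynomial in \(k\), up to logarithms. This makes integration and sampling fast.

\subsection{Relation to earlier work}

Without a time limit, about \(dk/\eps^2\) samples are necessary and sufficient \cite{SOAJ14,ABH20}. Before \cite{DD26}, Diakonikolas and Kane gave a quasi-polynomial learner \cite{DK20} and a polynomial one for means in a ball of radius \(O(\sqrt{\log k})\) \cite{DK24}. For fixed \(k\) and bounded means, He and Cheng \cite{HC26} attain the Hellinger rate \(\sqrt{d/n}\) of \cite{DWYZ23} with a proper estimator, in time polynomial in \(n\) with a degree that grows with \(k\). Nearly linear time at a nearly optimal sample size is known on the line \cite{ADLS17,CL26}.

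Several ingredients come from earlier work. The spectral projection follows \cite{VW04} and is computed as in \cite{HMT11}. The idea of estimating the part of the density that is linear in the discarded directions is from \cite{HC26}. Gaussian thinning appears in \cite{LDWR23,DD26}. Repeated compression to rank \(k\) is from \cite{LL22,DK24}, and \cite{DD26} applies it to bounded nonlinear features of two views. Our identity has the form of the tangent-space projector for tensor trains \cite{LOV15}, although our operators are neither nested nor projections. The change of density is a regularized form of that of Lewis \cite{Lew78}, computed by the iteration of Cohen and Peng \cite{CP15}. We sample with the backtracking walk of Sinclair and Jerrum \cite{SJ89} and decode folded coordinates by a robust Chinese remainder argument, as in phase unwrapping \cite{XW07}.

\section{Statistical model and preliminaries}

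\subsection{Learning protocol}

The learner receives \(d\), \(k\), \(\eps,\delta\in(0,1/2)\) and independent draws from \(F\). It returns a randomized program, called the sampler. As in \cite[Definition 5.1]{DD26}, arithmetic, square roots, comparisons and standard Gaussian or uniform draws have unit cost, and an observation costs \(d\). We use one numerical subroutine. Given a symmetric \(m\times m\) matrix \(A\), Jacobi's method exactly diagonalizes a symmetric matrix within Frobenius distance \(\xi\) of \(A\) in \(O(m^4\log(2+\|A\|_F/\xi))\) operations \cite[Lemma 5.4]{DD26}.

\subsection{Notation}

The letters \(c,C\) denote positive absolute constants, \(\gamma\) is a standard Gaussian law or density, and \(\gamma_a\) is its translate by \(a\). For a signed measure, \(\|p\|_1\) is its total mass norm. Put \(\Lambda=\lceil C_0\log_2(2k/\eps)\rceil\). We write \(A\lesssim B\) for \(A\le\Lambda^CB\), while \(\tO\) hides powers of \(\log(dk/(\eps\delta))\). The constant \(C_0\) is large enough that \(e^{-\Lambda}\) is below the fixed powers of \(\eps/(k\Lambda)\) needed later.

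Training relies on \(\lesssim k^2\) random events. We allow each a failure probability \(\delta'=\delta/(k\Lambda)^C\) and put \(\ell=\lceil\log_2(1/\delta')\rceil\). Statements about computed objects refer to the intersection of these events. All loops have deterministic caps, and the learner returns \(\gamma\) if a step is undefined. By bounded differences, for independent vectors \(v_j\) of norm at most one in a Hilbert space,
\begin{equation}\label{eq:hoeffding}
\Big\|\frac1n\sum_{j\le n}(v_j-\E v_j)\Big\|\le C\sqrt{\ell/n}
\end{equation}
with probability at least \(1-\delta'\).

\section{Reduction to two views on a cube}

Put \(\rho=\sqrt d+\Lambda\). A component is \emph{heavy} if \(w_i\ge\eps/(k^2\rho)\) and \emph{covered} if \(w_i\ge\eps/k^2\). Covered components are heavy.

\subsection{A subspace in nearly linear time}

\begin{lemma}[projection]\label{lem:pca}
With \(\lesssim dk^2\ell/\eps^2\) samples and \(\tO(d^2k^3/\eps^2)\) operations one finds an orthonormal basis of a subspace \(V\) of dimension \(\min(d,k)\) such that the projections \(\nu_i\) of the means onto \(V^\perp\) satisfy
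\begin{equation}\label{eq:pca}
\sum_{i\text{ heavy}}w_i\nu_i\nu_i^\top\preceq\frac\eps kI,
\qquad\text{and hence}\qquad\sum_{i\text{ heavy}}w_i|\nu_i|^2\le\eps .
\end{equation}
\end{lemma}

\begin{proof}
We may assume \(d>k\). Take \(n=\lceil Ck^2(d+\Lambda)\ell/\eps^2\rceil\) samples and condition on their labels. Write the \(n\times d\) data matrix as \(\mathbf X=\mathbf M+\mathbf G\), with \(\mathbf G\) standard Gaussian. Let \(\Pi\) be an orthogonal projection of rank \(k\) in \(\R^n\) with \(\Pi\mathbf M=\mathbf M\). Then
\[
A:=\frac{\mathbf X^\top\mathbf X}{n-k}-I
=\frac{\mathbf X^\top\Pi\mathbf X}{n-k}+\Big(\frac{\mathbf G^\top(I-\Pi)\mathbf G}{n-k}-I\Big).
\]
Put \(\theta=\eps/(18k)\). For \(a\ge b\), the singular values of a standard Gaussian \(a\times b\) matrix lie within \(\sqrt b+t\) of \(\sqrt a\) except with probability \(2e^{-t^2/2}\) \cite{DS01}. Hence the bracket has norm at most \(\theta\), and \(\|\Pi\mathbf G\|^2\le\theta n\). In particular at most \(k\) eigenvalues of \(A\) exceed \(\theta\) in modulus.

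Draw a standard Gaussian \(d\times k\) matrix \(O\) and let \(V\) contain the range of \(A^jO\). Each multiplication by \(A\) costs \(O(ndk)\). In an eigenbasis of \(A\), let the subscript \(1\) denote the block of the \(k\) eigenvalues of largest modulus, and \(2\) the rest. The blocks \(O_1,O_2\) are standard Gaussian, so \(\|O_2O_1^{-1}\|\le(d/\delta')^C\) except with probability \(\delta'\). A unit vector \(v\perp V\) satisfies \(v_1^\top A_1^j=-v_2^\top A_2^jO_2O_1^{-1}\). For a suitable \(j=O(\log(d/\delta'))\), Jensen's inequality gives \(|Av|\le|A^jv|^{1/j}\le2\theta\). Thus \(|\Pi\mathbf Xv|^2\le3\theta n\) and \(|\mathbf Mv|\le3\sqrt{\theta n}\). By Chernoff's inequality each heavy mean fills at least \(nw_i/2\) rows of \(\mathbf M\). This proves the first bound. The second follows because that matrix has rank at most \(k\).
\end{proof}

\subsection{Thinning and folding}

Let \(Z\) be the projection of an observation \(X\) onto \(V^\perp\). The coordinates in \(V\) can have arbitrarily large ranges. We replace each of them by several noisy residues.

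\begin{lemma}[folded views]\label{lem:fold}
From \(O(k^2\ell/\eps)\) further samples, in \(\tO(dk^3/\eps)\) operations, one constructs a randomized map \(X\mapsto(Y,Y')\in[0,1)^r\times[0,1)^r\) with \(r\lesssim k\) and the following properties.
\begin{enumerate}
\item Given the label \(i\), the triple \((Y,Y',Z)\) has law \(P_i\otimes P_i\otimes\gamma_{\nu_i}\), where \(P_i=\bigotimes_{s\le r}P_{i,s}\).
\item For covered \(i\) there are polynomials \(p_{i,s}\), of degree less than a known \(u\lesssim1\), with \(\|P_{i,s}-p_{i,s}\|_1\le5e^{-\Lambda}\).
\item A deterministic decoder recovers \(X\) from \((Y,Y',Z)\) except with probability \(2\eps\).
\end{enumerate}
The map and the decoder cost \(\tO(dk+k^2)\) operations.
\end{lemma}

\begin{proof}
Put \(J=\lceil\log_2k\rceil+3\), \(R=2\sqrt{J\Lambda}\) and \(w=\eps/k^2\). We treat each coordinate \(x\) in \(V\) separately.

\emph{Packing the line.} Draw and sort \(n=\lceil C\ell/w\rceil\) pilot values. By Chernoff's inequality fewer than \(wn/4\) are farther than \(R\) from their mean, and each covered mean has at least \(wn/2\) of them within \(R\). Call a pilot value dense if at least \(wn/2\) pilot values lie within \(2R\) of it. A dense value is within \(3R\) of some mean. A maximal family of dense values with mutual distances above \(6R\) therefore has at most \(k\) members, and every covered mean is within \(7R\) of a member. Let \(A\) be the union of the intervals of radius \(8R\) about the members, and let \(\pi(y)\in[0,16kR]\) be the length of \(A\cap(-\infty,y]\). On the open interval of radius \(R\) about a covered mean, \(\pi\) is a translation and \(\pi(y)\) determines \(y\).

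\emph{The views.} Draw independent standard Gaussians \(g_1,\dots,g_{2J}\) with average \(\bar g\), and put \(y_j=x+\sqrt{2J}(g_j-\bar g)\). Given the label, these are jointly Gaussian and uncorrelated, with the mean of \(x\) and variance \(2J\). Their average is \(x\). For \(j\le J\), record the fractional part of \(\pi(y_j)/(5Rj)\) in \(Y\) and that of \(\pi(y_{J+j})/(5Rj)\) in \(Y'\). This proves (1).

Each \(y_j\) is within \(R\) of its mean except with probability \(2e^{-\Lambda}\). For covered \(i\), the law \(P_{i,s}\) is thus within \(4e^{-\Lambda}\) in norm of a periodized Gaussian density \(h\) of variance \(\varsigma^2\ge1/(50J^2\Lambda)\). This density is entire, with \(|h(z)|\le(1+1/\varsigma)e^{(\operatorname{Im}z)^2/(2\varsigma^2)}\). By Cauchy's estimate on the unit disc about \(1/2\), its Taylor polynomial of degree \(CJ^2\Lambda\) has error at most \(e^{-\Lambda}\) on \([0,1]\). This proves (2).

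\emph{Decoding.} Except with probability \(\eps/k+4re^{-\Lambda}\le2\eps\), the label is covered and, in every coordinate, all \(y_j\) are within \(R\) of their mean. The differences \(\pi(y_j)-\pi(y_1)\) then have modulus at most \(2R\) and are known modulo \(5R\), so they are known. Hence \(\pi(y_1)\) is known modulo \(5Rj\) for every \(j\le J\). Since \(\operatorname{lcm}(1,\dots,J)\ge2^{J-1}\ge4k\) \cite{Far09}, only one of the \(O(k)\) candidates in \([0,16kR]\) fits. This recovers all the \(y_j\), and so \(x\).
\end{proof}

\section{Weights and sketches}

A \emph{weight} on a cube is a positive function \(Q\), given by an evaluation program, with \(\int Q\le1\). Put
\[
\|g\|_Q^2=\int g^2/Q .
\]
This norm is multiplicative under tensor products, decreases when \(Q\) increases, and dominates \(\|g\|_1\).

\subsection{Sampling from a weight}

A \emph{trial} for \(Q\) returns a point with sub-probability density \(Q/G\) and otherwise fails, where \(G\) is a known positive integer. We say that \(Q\) has \emph{cost} \(T\) if, for every \(\xi>0\), a trial can be simulated within total variation \(\xi\) in \(T\) operations times a power of \(\log(2k/(\eps\xi))\), with \(G\) at most such a power. We take \(\xi\) below \(\eps\delta'\) divided by the number of trials, and then treat trials as exact. By \eqref{eq:hoeffding}, \(\tO(\zeta^{-2})\) trials estimate \(\int gQ\) within \(\zeta\) for any vector function with \(|g|\le1\).

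Trials can be made from lists. Suppose a list has random length \(n\), with \(\E n=\int Q\) and \(\Pr[n\ge j]\le2^{1-j}\), and that given \(n\) its entries have density proportional to \(Q\). Choose \(j\) uniformly in \(\{1,\dots,G\}\) and return the \(j\)th entry if it exists. This is a trial up to error \(O(2^{-G})\).

If \(Q\le LW\) for an integer \(L\), such a list is obtained from \(LG\) trials for \(W\) by keeping each point with probability \(Q/(LW)\). So the cost of \(Q\) is at most \(L\) times the cost of \(W\), with evaluations included. A tensor product of two weights of cost \(T\), or an average of such weights, again has cost \(O(T)\).

\begin{lemma}[backtracking]\label{lem:walk}
Let \(Q_0=1\) and let \(Q_s\) be weights on \([0,1)^s\) for \(1\le s\le t\le r\), each evaluable in \(T\) operations. Suppose \(L\ge1\) and
\[
\int Q_s\,dx_{j+1}\cdots dx_s\le L\min(Q_{j-1},Q_j)\qquad(1\le j\le s\le t).
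\]
Then \(Q_t\) has cost \(r^3LT\).
\end{lemma}

\begin{proof}
On the disjoint union of the cubes put the measure with density \(Q_s\) at level \(s\). Level zero is one point, the root, which carries a fraction at least \(1/(r+1)\) of the mass. Run the Metropolis chain that stays with probability \(1/2\), and proposes to append a uniform coordinate or to delete the last one with probability \(1/4\) each. For a function \(g\) with restrictions \(g_s\), telescoping and Cauchy--Schwarz give
\[
\sum_s\int(g_s-g_0)^2Q_s\le r\sum_{j\le s}\int(g_j-g_{j-1})^2Q_s
\le r^2L\sum_j\int(g_j-g_{j-1})^2\min(Q_{j-1},Q_j).
\]
The last sum is four times the unnormalized Dirichlet form, so the spectral gap is at least \(1/(4r^2L)\). Started at the root, the chain is within \(\xi\) of stationarity after \(O(r^2L\log(2r/\xi))\) steps.

Run independent copies until one ends at the root, and list the earlier outcomes at level \(t\). For stationary outcomes the length of the list is geometric with mean \(\int Q_t\le1\), so the list yields a trial. Except with probability \(\xi\), only \(O(r\log(1/\xi))\) copies are used.
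\end{proof}

\subsection{Balancing}

\begin{definition}[sketch]
A \emph{sketch} \(\cT=(Q,f,\phi)\) of size \(m\) consists of a weight and two bounded evaluable maps \(f,\phi\) into \(\R^m\). It acts on signed measures by
\[
\cT p=Q\,f^\top\!\!\int\phi\,dp .
\]
Its \emph{height} is the product of known upper bounds for \(|f|\) and \(|\phi|\). It is \emph{balanced} if \(|f|,|\phi|\le9\sqrt m\) and \(\int ff^\top Q\preceq I\).
\end{definition}

A balanced sketch satisfies \(\|Qf^\top y\|_Q\le|y|\) and \(|\int fg|\le\|g\|_Q\). In particular \(\|\cT p\|_Q\le9\sqrt m\|p\|_1\). The next lemma balances a sketch by a ridge regression centered at its old coefficients. This centering keeps the ratio of the two weights independent of the accuracy.

\begin{lemma}[balancing]\label{lem:balance}
Let \(\cT\) have size \(m\), weight \(W\) and height \(\Gamma\ge m\), and let \(0<\zeta\le1/20\). From \(\tO(\Gamma^4/(m\zeta^2))\) trials for \(W\) one computes balanced sketches \(\cT'\) and \(\cP\) of size \(m\), with a common weight \(Q\), such that \(W/3\le Q\le(\Gamma/m)W\) and
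\[
\|\cP g\|_Q\le3\|g\|_Q,\qquad
\|\cT'p-\cT p-\cP(p-\cT p)\|_Q\le5\zeta\|p\|_1 .
\]
Consequently \(\|p-\cT'p\|_Q\le7\|p-\cT p\|_W+5\zeta\|p\|_1\) for every integrable function \(p\).
\end{lemma}

\begin{proof}
Rescale so that \(|f|\le1\) and \(|\phi|\le\Gamma\), and put \(\lambda=m/\Gamma^2\le1\). For \(N\succ0\) define
\[
\omega_N=\big(1+f^\top N^{-1}f/m\big)^{1/2},\qquad M(N)=\lambda I+\int ff^\top W/\omega_N .
\]
Then \(\lambda I\preceq M(N)\preceq2I\). Let \(D(N,N')\) be the least \(t\) with \(e^{-t}N\preceq N'\preceq e^tN\). Comparing \(\omega_N\) and \(\omega_{N'}\) pointwise gives \(D(M(N),M(N'))\le D(N,N')/2\).

Start at \(N_0=I\) and let \(N_{j+1}\) be a symmetric estimate of \(M(N_j)\) from fresh trials, with Frobenius error at most \(\zeta\sqrt m/\Gamma^2\le\lambda/20\). Then \(D(N_{j+1},M(N_j))\le0.1\), and \(t_j=D(N_j,M(N_j))\) satisfies \(t_{j+1}\le0.1+(t_j+0.1)/2\). Since \(t_0\le\log(2/\lambda)\), we have \(t_j\le0.5\) after \(O(\log\log(4\Gamma))\) steps. At that step the matrices \(N=N_j\), \(M=M(N_j)\) and \(\widehat M=N_{j+1}\) are pairwise within a factor two. Write \(\omega=\omega_N\), take a Cholesky factorization \(\widehat M=HH^\top\), and put
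\[
Q=W\omega/3,\qquad f'=H^{-1}f/\omega,\qquad
\cP=(Q,f',3f'),\qquad \cT'=(Q,f',3f'+3\lambda H^{-1}\phi).
\]

Writing \(\omega=\omega^2/\omega\) gives \(\int W\omega\le1+\operatorname{tr}(N^{-1}M)/m\le3\), so \(Q\) is a weight. The bounds on \(Q/W\) follow from \(1\le\omega^2\le1+2/(m\lambda)\le3\Gamma^2/m^2\). Both sketches are balanced, because
\[
\int f'f'^\top Q\preceq\tfrac13H^{-1}MH^{-\top}\preceq I,\qquad
|f'|^2\le\frac{2f^\top N^{-1}f}{\omega^2}\le2m,\qquad
|\lambda H^{-1}\phi|^2\le2\lambda\Gamma^2=2m .
\]
This also gives the bound on \(\cP\). Finally, with \(y=\int\phi\,dp\) we have \(\cT'p-\cP p=\lambda Wf^\top\widehat M^{-1}y\) and \(\cP\cT p=Wf^\top\widehat M^{-1}(M-\lambda I)y\). Hence
\[
\cT'p-\cT p-\cP(p-\cT p)=3Qf'^\top H^{-1}(M-\widehat M)y ,
\]
which has norm at most \(3\sqrt{2/\lambda}\,(\zeta\sqrt m/\Gamma^2)\,\Gamma\|p\|_1\le5\zeta\|p\|_1\).
\end{proof}

\subsection{Compression from two views}

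\begin{proposition}[compression]\label{prop:compress}
Let \(\cN\) have size \(m\ge k\), weight \(W\) and height \(\Gamma\ge m\), and let \(0<\zeta\le1/20\). Take \(n\) fresh pairs from \(\sum_{i\le k}w_iP_i\otimes P_i\), for any probability laws \(P_i\). One can compute a balanced sketch \(\cR\) of size \(k\) and a sketch \(\cS\) of size \(m+k\), with a common weight \(Q\le81(\Gamma/k)W\), such that
\begin{align}
\|p-\cS p\|_Q&\le C\big(\|p-\cN p\|_W+\zeta\|p\|_1\big),\label{eq:Sa}\\
\|\cS P_i-\cR P_i\|_Q&\le C(\sigma_i+\zeta),\qquad\text{where }\sum_iw_i^2\sigma_i^4\le Cm^2\ell/n,\label{eq:Sb}\\
\|\cS p\|_Q&\le C\sqrt m\|p\|_1,\qquad|\cS p|\le CmQ\|p\|_1 .\label{eq:Sc}
\end{align}
The computation uses \(\tO((\Gamma^4/m+m^4/k)\zeta^{-2})\) trials for \(W\) and for one intermediate weight bounded by \((\Gamma/m)W\).
\end{proposition}

\begin{proof}
Balance \(\cN\) to obtain \(\cT=(Q^\circ,f,\phi)\), and put \(g_i=\int\phi\,dP_i\). The mean of \(\phi(Y)\phi(Y')^\top\) is \(\Sigma=\sum_iw_ig_ig_i^\top\), which has rank at most \(k\). By \eqref{eq:hoeffding} and Jacobi's method we can diagonalize a symmetric matrix within Frobenius distance \(\theta=Cm\sqrt{\ell/n}\) of \(\Sigma\). Let \(U\) hold its \(k\) eigenvectors with eigenvalues of largest modulus, and put \(\Pi=I-UU^\top\) and \(\sigma_i=|\Pi g_i|\). The Eckart--Young theorem gives \(\|\Pi\Sigma\Pi\|_F\le2\theta\), so
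\[
\sum_iw_i^2\sigma_i^4\le\sum_{i,j}w_iw_j\langle\Pi g_i,\Pi g_j\rangle^2\le4\theta^2 .
\]

The sketch \(\cT_U=(Q^\circ,U^\top f,U^\top\phi)\) has size \(k\) and height \(81m\). Apply Lemma~\ref{lem:balance} to it and call the outputs \(\cR\), \(\cP\) and \(Q\). The difference \(\cD=\cT-\cT_U\) satisfies \(\|\cD p\|_{Q^\circ}\le|\Pi\int\phi\,dp|\). Define
\[
\cS=\cR+(1-\cP)\cD .
\]
Since \(Q\ge Q^\circ/3\) and \(\cP\) is bounded, \eqref{eq:Sb} and \eqref{eq:Sc} hold. By Lemma~\ref{lem:balance}, \(p-\cS p\) is within \(5\zeta\|p\|_1\) of \((1-\cP)(p-\cT p)\). The error bound from the first balancing now gives \eqref{eq:Sa}.

Evaluating \(\cP\cD\) requires the matrix \(\int3f'f^\top Q^\circ\), where \(\cP=(Q,f',3f')\). We estimate it within \(\zeta/\sqrt m\) from \(\tO(km^2/\zeta^2)\) trials. This changes \(\cS p\) by \(Qf'^\top y\) with \(|y|\le9\zeta\|p\|_1\), which affects only the constants.
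\end{proof}

\section{The interval recursion}

From now on \(P_i\) denotes the product law of Lemma~\ref{lem:fold}. We construct two operators. One is accurate to first order and has rank \(k\). The other is accurate to second order and stays close to the first on all components, including those too light to be learned.

\begin{theorem}[two operators]\label{thm:operators}
From \(\lesssim k^{14}\ell/\eps^2\) pairs \((Y,Y')\), in \(\tO(k^{31}/\eps^2)\) operations, one computes sketches \(\cR,\cS\) on \([0,1)^r\) with a common weight \(Q\) of cost \(k^{18}\). They are stored in \(\lesssim k^8\) reals and evaluated in \(\lesssim k^8\) operations. The sketch \(\cR\) is balanced of size \(k\), and \(\cS\) has size \(m+k\) and satisfies \eqref{eq:Sc}, with \(m\lesssim k^3\). Put
\[
\alpha_i=\|\cS P_i-\cR P_i\|_Q,\qquad\beta_i=\|P_i-\cS P_i\|_1 .
\]
There is a set \(\cG\) of covered components on which \(\alpha_i,\beta_i\lesssim1\), such that
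\begin{equation}\label{eq:operators}
\sum_{i\notin\cG}w_i\lesssim\frac\eps k,\qquad
\sum_{i\in\cG}w_i\beta_i\lesssim\eps,\qquad
\sum_{i\le k}w_i\alpha_i^2\lesssim\eps .
\end{equation}
\end{theorem}

\subsection{A second-order identity}

An interval is a set of coordinates \(I=(a,b]\) with integers \(0\le a<b\le r\). Suppose every shorter interval \(I'\) has a balanced sketch \(\cR_{I'}\) of size \(k\) and weight \(Q_{I'}\). On the empty interval use the weight one and the identity. On one coordinate, let \(\mathcal L\) be the sketch of weight one for which \(f=\phi\) is the vector of the first \(u\) orthonormal Legendre polynomials. It fixes polynomials of degree below \(u\), and \(|f|\le u\).

A \emph{splitting} \(\tau\) of \(I\) is a \emph{cut} at some \(a<s<b\) or a \emph{gap} at some \(a<s\le b\). These carry the respective tensor product sketches
\[
\cT_\tau=\cR_{(a,s]}\otimes\cR_{(s,b]},\qquad
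\cT_\tau=\cR_{(a,s-1]}\otimes\mathcal L\otimes\cR_{(s,b]}.
\]
Write \(\cT_\tau=(Q_\tau,f_\tau,\phi_\tau)\), so that \(|f_\tau|,|\phi_\tau|\lesssim k\). Put
\[
\cN_I=\sum_{\text{gaps}}\cT_\tau-\sum_{\text{cuts}}\cT_\tau,\qquad W_I=\frac1{2r}\sum_\tau Q_\tau .
\]
Stacking the maps \(Q_\tau f_\tau/W_I\) and \(\pm\phi_\tau\) makes \(\cN_I\) a sketch of weight \(W_I\). Its size is \(\lesssim k^3\) and its height is \(\lesssim k^2\cdot k^{3/2}=k^{7/2}\).

\begin{lemma}[cancellation]\label{lem:identity}
Let \(p_s\) be polynomials of degree below \(u\). For an interval \(I'\) write \(p_{I'}=\bigotimes_{s\in I'}p_s\) and \(e_{I'}=p_{I'}-\cR_{I'}p_{I'}\). Then
\[
\cN_Ip_I-p_I=\sum_{a<s<b}\big(e_{(a,s-1]}\otimes p_s-e_{(a,s]}\big)\otimes e_{(s,b]} .
\]
\end{lemma}

\begin{proof}
Substitute \(\cR_{I'}p_{I'}=p_{I'}-e_{I'}\) and expand, using \(e_\varnothing=0\). There is one more gap than there are cuts, so the terms without an error sum to \(p_I\). The term \(e_{(a,s]}\otimes p_{(s,b]}\) arises with opposite signs from the cut at \(s\) and the gap at \(s+1\). The term \(p_{(a,s]}\otimes e_{(s,b]}\) arises with opposite signs from the cut and the gap at \(s\). The displayed terms remain.
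\end{proof}

Lemma~\ref{lem:walk} needs a weight dominated by every \(Q_\tau\), which their average need not be. For \(L\ge1\) we therefore put
\[
W_I'=\min\big(W_I,\ L\min_\tau Q_\tau\big).
\]
Let \(\Omega_0\) be the set where \(W_I'=W_I\). Partition its complement into sets \(\Omega_\tau\) on which \(W'_I=LQ_\tau\), and define
\[
\cN_I'p=\mathbf 1_{\Omega_0}\cN_Ip+\sum_\tau\mathbf 1_{\Omega_\tau}\cT_\tau p .
\]
This is a sketch of weight \(W_I'\), with the same bounds on size and height, uniformly in \(L\). Integrating over the partition gives
\begin{equation}\label{eq:clip}
\|p-\cN'_Ip\|_{W'_I}^2\le\|p-\cN_Ip\|_{W_I}^2+\frac1L\sum_\tau\|p-\cT_\tau p\|_{Q_\tau}^2 .
\end{equation}
The added error is of first order, with a coefficient that a polynomial \(L\) makes small.

\subsection{Propagation of the error}

\begin{proof}[Proof of Theorem~\ref{thm:operators}]
We describe the construction, bound the errors of one component on all intervals together, and then count operations.

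\emph{Construction.} Process the intervals in order of length. On each proper subinterval \(I\) of \((0,r]\), apply Proposition~\ref{prop:compress} to \(\cN_I'\) and the coordinates of the pairs in \(I\). This gives \(\cR_I\) and \(Q_I\). On \((0,r]\) apply it to \(\cN_{(0,r]}\), which gives \(\cR\), \(\cS\) and \(Q\). By padding we may use common values \(k^3\le m\lesssim k^3\) and \(m\le\Gamma\lesssim k^{7/2}\). The parameters \(L\) and \(\zeta\) are fixed below.

Intervals of equal length share one fresh batch of \(n=\lceil k^{13}\ell/\eps^2\rceil\) pairs, which is independent of their input sketches. Let \(\sigma_{I,i}\) be the residuals in \eqref{eq:Sb}, and put \(\eta_i=(\sum_I\sigma_{I,i}^4)^{1/2}\), summing over all intervals. By Cauchy--Schwarz,
\begin{equation}\label{eq:eta}
\sum_iw_i\eta_i\le\Big(k\sum_I\sum_iw_i^2\sigma_{I,i}^4\Big)^{1/2}\lesssim(k^9\ell/n)^{1/2}\le\eps/k^2 .
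\end{equation}

\emph{One component.} Fix a covered \(i\) and use the polynomials \(p_s=p_{i,s}\). Then \(\|p_I\|_1\le2\), and \(p_I\) differs from the marginal of \(P_i\) by at most \(10re^{-\Lambda}\le\zeta/\sqrt m\) in norm. Also \(\|p_s\|_2\le2u\), since \(p_s=\mathcal Lp_s\). Define a matrix \(\Delta\) by \(\Delta_{a,b}=\|e_I\|_{Q_I}^2\) for proper intervals \(I=(a,b]\), with zeros elsewhere. Equations \eqref{eq:Sa}--\eqref{eq:Sc} give
\begin{equation}\label{eq:step}
\Delta_{a,b}\le C\big(\|p_I-\cN'_Ip_I\|_{W'_I}^2+\sigma_{I,i}^2+\zeta^2\big).
\end{equation}
For any functions \(g_\tau\) we have \((\sum g_\tau)^2/\sum Q_\tau\le\sum g_\tau^2/Q_\tau\) pointwise. Hence Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:quadratic}
\|p_I-\cN_Ip_I\|_{W_I}^2\lesssim k\sum_{a<s<b}(\Delta_{a,s-1}+\Delta_{a,s})\Delta_{s,b}.
\end{equation}
Suppose the entries of \(\Delta\) for shorter intervals \(I'\) are at most one. Then \(\cR_{I'}p_{I'}\) and \(p_{I'}\) both have \(Q_{I'}\)-norm at most \(C\sqrt k\). Replacing one factor at a time gives
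\begin{equation}\label{eq:linear}
\sum_\tau\|p_I-\cT_\tau p_I\|_{Q_\tau}^2\lesssim k\sum_{a<s<b}(\Delta_{a,s}+\Delta_{s,b}).
\end{equation}

Let \(x_t\) be the Frobenius norm of the part of \(\Delta\) with \(b-a\le t\). Regard the sums over \(s\) above as matrices indexed by \((a,b)\) with \(b-a\le t\). The sum in \eqref{eq:quadratic} is dominated entrywise by a product of two matrices of Frobenius norms at most \(2x_{t-1}\) and \(x_{t-1}\). The sum in \eqref{eq:linear} has Frobenius norm at most \(2rx_{t-1}\), by Cauchy--Schwarz in each row and column. With \eqref{eq:clip} and \eqref{eq:step}, as long as \(x_{t-1}\le1\),
\[
x_t\le\kappa\Big(kx_{t-1}^2+\frac{k^2}Lx_{t-1}+y_i\Big),\qquad y_i=\eta_i+k\zeta^2,
\]
where \(\kappa\) is a fixed power of \(\Lambda\) that depends on neither \(L\) nor \(\zeta\). Choose
\[
L=4\kappa k^2,\qquad\zeta=\frac{\eps}{20\kappa k},\qquad
\cG=\Big\{i\text{ covered}:\ \eta_i\le\frac1{16\kappa^2k}\Big\}.
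\]
For \(i\in\cG\) we have \(y_i\le1/(8\kappa^2k)\). If \(x_{t-1}\le2\kappa y_i\), the three terms are at most \(\kappa y_i/2\), \(\kappa y_i/2\) and \(\kappa y_i\). Since \(x_0=0\), induction gives \(\|\Delta\|_F\le2\kappa y_i\le1\).

On the full interval, \eqref{eq:quadratic}, \eqref{eq:Sa} and \eqref{eq:Sc} now give \(\beta_i\lesssim\sqrt k\,y_i+\zeta\) for \(i\in\cG\). For every component, \eqref{eq:Sb} gives \(\alpha_i^2\le C(\eta_i+\zeta^2)\). The bounds on \(\alpha_i\) and \(\beta_i\) follow from the definition of \(\cG\) and \eqref{eq:eta}. Uncovered components have total weight at most \(\eps/k\). By Markov's inequality and \eqref{eq:eta}, the other components outside \(\cG\) have total weight \(\lesssim\eps/k\).

\emph{Operations.} Each interval stores \(O(m^2)\) numbers. Given the values of all shorter sketches at a point, its own weight and maps take \(O(m^2)\) operations. Storage, and evaluation of all sketches at a point, therefore cost \(O(r^2m^2)\lesssim k^8\).

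On a proper interval, \(W'_I\), the intermediate weight and \(Q_I\) are at most \(L_1Q_\tau\) for every splitting, where \(L_1=81\Gamma L/k\lesssim k^{9/2}\). Integrating out the right factor of a cut or a gap verifies the hypothesis of Lemma~\ref{lem:walk} with constant \(L_1\), using the weights \(Q_{(a,s]}\) at the lower levels. These three weights thus have cost \(k^{3+9/2+8}=k^{31/2}\). The walk only evaluates earlier weights, so samplers are not nested. The weight \(W_{(0,r]}\) is an average of products and has the same cost. The intermediate and final weights on \((0,r]\) then have costs \(k^{16}\) and \(k^{18}\).

Each of the \(\lesssim k^2\) intervals uses \(\tO(k^{11}/\zeta^2)=\tO(k^{13}/\eps^2)\) trials of cost at most \(k^{16}\). The total is \(\tO(k^{31}/\eps^2)\). It dominates the Gram averages, which cost \(\tO(k^{22}/\eps^2)\), and the diagonalizations.
\end{proof}

\section{Density estimation in nearly linear time}

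\begin{theorem}[density estimation]\label{thm:main}
Let \(F=\sum_{i\le k}w_iN(\mu_i,I_d)\) have arbitrary means and weights, and let \(\eps,\delta\in(0,1/2)\). There is a real-number learner that uses
\[
(dk^2+k^{14})\,\eps^{-2}\log(1/\delta)\log^{O(1)}(2k/\eps)\ \text{ samples}
\quad\text{and}\quad\tO\big((d^2k^4+k^{31})\,\eps^{-2}\big)\ \text{ operations},
\]
and with probability at least \(1-\delta\) returns a sampler whose law is within total variation \(\eps\) of \(F\). The sampler is stored in \(\tO(dk^2+k^8)\) reals, and a draw takes \(\tO(dk^8+k^{24})\) operations. All cost bounds hold on every run.
\end{theorem}

\begin{proof}
It suffices to reach error \(\lesssim\eps\), since \(\eps\) can then be divided by a power of \(\Lambda\). Apply Lemmas~\ref{lem:pca} and~\ref{lem:fold} and Theorem~\ref{thm:operators}. In view of the decoder, we need only sample from the law of \((Y,Y',Z)\),
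\[
F^\ast=\sum_iw_i\,P_i\otimes P_i\otimes\gamma_{\nu_i}.
\]

\emph{The estimate.} Let \(\bar Z\) be the projection of \(Z\) onto the ball of radius \(\rho\). Write \(\psi_v(z)=\langle v,z\rangle\gamma(z)\) on \(V^\perp\), so that \(\|\psi_v\|_1\le\|\psi_v\|_\gamma=|v|\). Let \(\widehat F\) be the average, over \(n\) fresh observations, of
\[
\cS\delta_Y\otimes\cS\delta_{Y'}\otimes\gamma+\cR\delta_Y\otimes\cR\delta_{Y'}\otimes\psi_{\bar Z}.
\]
Each summand has norm at most \(C(m+k\rho)\) for the weight \(Q\otimes Q\otimes\gamma\). By \eqref{eq:hoeffding}, a batch of size \(n=\lceil C(m+k\rho)^2\ell/\eps^2\rceil\lesssim(k^6+dk^2)\ell/\eps^2\) gives \(\|\widehat F-\E\widehat F\|_1\le\eps\). With \(\bar\nu_i=\E[\bar Z\mid i]\),
\begin{equation}\label{eq:mean}
\E\widehat F=\sum_iw_i\big[(\cS P_i)^{\otimes2}\otimes\gamma+(\cR P_i)^{\otimes2}\otimes\psi_{\bar\nu_i}\big].
\end{equation}
Projection onto a ball is 1-Lipschitz and commutes with orthogonal maps. Thus \(\bar\nu_i=t_i\nu_i\) with \(|t_i|\le1\), and \eqref{eq:pca} holds for the \(\bar\nu_i\) too. Gaussian concentration gives \(|\bar\nu_i-\nu_i|\le(|\nu_i|-1)_++\eps\le|\nu_i|^2+\eps\). By Taylor's formula in \(L^1\), it follows that \(\|\gamma_{\nu_i}-\gamma-\psi_{\bar\nu_i}\|_1\le2|\nu_i|^2+\eps\).

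\emph{Components in \(\cG\).} Here \(\|P_i-\cR P_i\|_1\le\alpha_i+\beta_i\lesssim1\). The distance from the \(i\)th bracket in \eqref{eq:mean} to \(P_i^{\otimes2}\otimes\gamma_{\nu_i}\) is therefore
\[
\lesssim|\nu_i|^2+\eps+\beta_i+(\alpha_i+\beta_i)|\nu_i|\lesssim|\nu_i|^2+\eps+\beta_i+\alpha_i^2 .
\]
The weighted sum is \(\lesssim\eps\) by \eqref{eq:pca} and \eqref{eq:operators}.

\emph{Components outside \(\cG\).} These have mass \(\lesssim\eps/k\) in \(F^\ast\). Since \(\|\cR P_i\|_Q\le9\sqrt k\), their first terms in \eqref{eq:mean} contribute at most \(C\sum_{i\notin\cG}w_i(k+\alpha_i^2)\lesssim\eps\). The second terms of those that are not heavy contribute at most \(k\cdot\eps/(k^2\rho)\cdot81k\rho=81\eps\). For the heavy ones, the operator bound in \eqref{eq:pca} gives
\[
\Big\|\sum_{i\notin\cG,\ i\text{ heavy}}w_i(\cR P_i)^{\otimes2}\otimes\psi_{\bar\nu_i}\Big\|^2_{Q\otimes Q\otimes\gamma}
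\le\frac\eps k\sum_{i\notin\cG}w_i\|\cR P_i\|_Q^4\lesssim\eps^2 .
\]
Altogether \(\|\widehat F-F^\ast\|_1\lesssim\eps\).

\emph{The sampler.} Write
\[
\widehat F(y,y',z)=\big(h_0(y,y')+\langle h_1(y,y'),z\rangle\big)\,Q(y)Q(y')\gamma(z).
\]
The function \(h_0\) has \((m+k)^2\) coefficients, and \(|h_0|\le Cm^2\) by \eqref{eq:Sc}. If \(\cR=(Q,f,\phi)\), the \(dk^2\) coefficients of \(h_1\) form the average of \(\phi(Y)\otimes\phi(Y')\otimes\bar Z\). Its norm is at most \(81k\sum_iw_i|\bar\nu_i|+1\le Ck\), by \eqref{eq:hoeffding} and \eqref{eq:pca}. Hence \(|h_1|\le Ck^2\). By the Gaussian tail bound, clipping \(h_0+\langle h_1,z\rangle\) to \([0,K]\) with \(K=C\Lambda m^2\) adds at most \(\eps\) to the distance from \(F^\ast\).

Propose \(y,y'\) by two trials for \(Q\), draw \(z\sim\gamma\), and accept with probability equal to the clipped value divided by \(K\). The accepted law is the normalized clipped density, whose distance from \(F^\ast\) is \(\lesssim\eps\). We may assume that the error before normalization is below \(1/2\), so each proposal succeeds with probability at least \(1/(2KG^2)\). Stopping after \(\tO(k^6)\) proposals adds at most \(\eps\). Return the decoded point.

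\emph{Cost.} A proposal takes \(\tO(k^{18}+dk^2)\) operations, which gives the cost of a draw. Forming \(\widehat F\) takes \(\tO(n(k^8+dk^2))\) operations, and preparing the pairs for Theorem~\ref{thm:operators} takes \(\tO((dk^{15}+k^{16})/\eps^2)\). Since \(dk^{15}\le d^2k^4+k^{26}\), the stated bounds follow.
\end{proof}

\begin{remark}[the exponents]
The minimax bound for a Gaussian mean requires \(\Omega(d/\eps^2)\) samples already for \(k=1\), and hence \(\Omega(d^2/\eps^2)\) operations on this machine. No learner can therefore lower the powers of \(d\) or \(1/\eps\) in the two training bounds. In the term \(k^{14}\), six powers come from the size of the Gram matrices and five from keeping the errors small on all intervals. Two come from the components outside \(\cG\), and one from the number of batches.
\end{remark}

\section{Moment recovery in proportional dimension}

This section does not use the learner. The error \(E_{N,d}(s,B)\) is taken over all maps from moments to probability laws. A polynomial of degree \(N\) that is bounded by \(e^{|u|^2/(2s)}\) has frequency at most about \(\sqrt{N/s}\) near the origin. In dimension \(D\gg N/s\) this is too low to separate the points of a packing that the Gaussian channel does separate. Such a packing fits in a ball of radius \(O(\sqrt D)\), where the tail weight is only \(e^{O(D/s)}\).

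\begin{theorem}[order of the exponent]\label{thm:moments}
Let \(s>0\), \(B>1\) and \(N\ge1\). For every integer \(D\) with \(\max\{2^{15}N/s,\ 4+\frac12\log_2(N+1)\}\le D\le d\),
\[
E_{N,d}(s,B)\ge\tfrac1{16}\min(1,B-1)\,e^{-128D/s}.
\]
Consequently, for fixed \(s\ge1\) and \(d_N\ge2^{16}N/s\),
\[
e^{-2^{22}/s^2}\le\liminf_{N\to\infty}E_{N,d_N}(s,B)^{1/N}\le\limsup_{N\to\infty}E_{N,d_N}(s,B)^{1/N}\le e^{-c/s^2}.
\]
For \(s\ge2^{23}\) the left side exceeds \(\sqrt{s/(s+2)}\).
\end{theorem}

\begin{proof}
We work in \(\R^D\subseteq\R^d\). In the ball of radius \(16\sqrt D\) take a maximal set with mutual distances at least \(4\sqrt D\). By volume it has at least \(4^D>\binom{2D}D\) points. It thus supports a signed measure \(\sigma\) of norm one that annihilates polynomials of degree at most \(D\). The open balls of radius \(2\sqrt D\) about its atoms are disjoint. Let \(T\) equal the sign of the atom on each ball, and zero elsewhere. Since \(\gamma(|x|\ge2\sqrt D)\le1/4\), the function \(g=T*\gamma\) satisfies \(\int g\,d\sigma\ge1/2\).

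Let \(p\) attain
\[
\eta=\min_{\deg p\le N}\ \sup_ue^{-|u|^2/(2s)}|g(u)-p(u)|\le1 .
\]
Then \(|p(u)|\le2e^{|u|^2/(2s)}\). On a line through the origin, expand \(p(t)=\sum_{n\le N}c_nh_n(2t/\sqrt s)\) in orthonormal Hermite polynomials. Parseval's identity gives \(\sum c_n^2\le4\int e^{x^2/4}d\gamma(x)<16\). Using \(h_n'=\sqrt n\,h_{n-1}\) and \(|h_n(0)|\le1\), we get \(|p^{(j)}(0)|\le4\sqrt{N+1}\,(4N/s)^{j/2}\). On the ball of radius \(16\sqrt D\), the Taylor terms of \(p\) beyond degree \(D\) therefore sum in modulus to at most
\[
4\sqrt{N+1}\sum_{j>D}\Big(\frac{32e\sqrt{DN/s}}j\Big)^j\le4\sqrt{N+1}\,2^{-D}\le\frac14 .
\]
So \(|\int p\,d\sigma|\le1/4\), which forces \(\eta\ge e^{-128D/s}/4\).

By the Hahn--Banach theorem in \(C_0(\R^D)\), there is a signed measure \(\lambda\) that annihilates polynomials of degree at most \(N\), with \(\int e^{|u|^2/(2s)}d|\lambda|=1\) and \(\int g\,d\lambda=\eta\). As in \cite{DD26}, put \(a=\min(1,B-1)\) and complete \(a\lambda_+\) and \(a\lambda_-\) to probabilities by a common atom at zero. The two laws meet the budget and share their moments through degree \(N\). The test \(T\) shows that their convolutions with \(\gamma\) are at least \(a\eta/2\) apart. Every reconstruction errs by at least \(a\eta/4\) on one of them.

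The lower limit follows with \(D=\lceil2^{15}N/s\rceil\). For the upper limit, \cite[Proposition 4.9]{DD26} gives \(E_{N,d}(s,B)\le BR^{-(N+1)}\) in every dimension, where \(R^2=(\sqrt{(2+v)^2+4}-2)/v\) and \(v=s/2\). For \(s\ge1\) one has \(\log R\ge c/s^2\).
\end{proof}

\section{Conclusion}

Up to a polynomial in \(k\) and logarithms, an arbitrary Gaussian location mixture can be learned, stored and sampled as cheaply as a single Gaussian. For moment recovery, the dimension matters: once it exceeds a constant multiple of \(N/s\), the exponent per degree falls from order \(1/s\) to order \(1/s^2\).

We do not claim that the powers of \(k\) in Theorem~\ref{thm:main} are optimal. For the related task of clustering, low-degree bounds suggest that about \(k^3\) samples or more can be needed when \(k\) is much larger than \(d\) \cite{CV26}. The extensions in \cite{DD26} to the bit model and to an unknown common variance are not treated here, and our operation count is polylogarithmic, rather than logarithmic, in \(1/\delta\). The exact base in Theorem~\ref{thm:moments} remains open.

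\end{document}
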